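# Mass Disclosure under Advanced Composition, and How Sampling Prevents It

Claude

*Autonomous unpublished manuscript*

## Abstract

Under pure differential privacy, and under the add-remove heterogeneous version (AHDP) of Chaudhuri and Courtade, the chance of identifying $k$ independent users at once is exponentially small in $k$. We ask whether this survives advanced composition, where each user's squared privacy parameters add up to $\mu^2\le1$.

Our first result is that it does not. Any pure mechanism with finitely many outputs, whose parameters are $K\ge1$ times the budget, can be reproduced with probability $e^{-O(K^2)}$ by an adaptive composition of arbitrarily private one-bit steps, or of Gaussian mechanisms. For large $k$, the worst-case probability of learning 99% of $k$ uniform membership bits is therefore $e^{-\Theta(1/\mu^2)}$, which does not decay with $k$. The probability of learning all of them is $e^{-\Theta(\log^2k/\mu^2)}$.

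Second, we determine the role of adaptivity. With $J$ Gaussian steps, for fixed $J$ and $\mu$, the first probability is $\exp(-\Theta(k^{2^{-J}}))$. It stops decaying at $J=\log_2\log k\pm O(1)$.

Third, exponential decay returns if every step runs an arbitrary pure mechanism on a fresh secret subsample, at rate about one half or less.

The attacks use non-additive queries and exponential time, and their constants are large.

## 1 Introduction

Services that collect personal data rarely query it only once. Differential privacy (DP) [6] is workable largely because of advanced composition [7, 2], under which the squares of the privacy parameters add up. The same accounting can be done separately for each user [8], so it also suits users with different privacy demands.

This accounting describes a test between two neighboring datasets. Chaudhuri and Courtade [3] proposed to judge a privacy framework by a test among many datasets. Their *adversarial power* is the probability with which an adversary can identify the true dataset within a threat model. For their framework, AHDP, they bound it by a product with one factor per unknown record type. They suggest applying this test to other frameworks, and they leave an $(\epsilon,\delta)$-style relaxation of AHDP to future work.

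A general $(\epsilon,\delta)$ guarantee admits no product bound, since a mechanism may toss one coin and expose everybody with probability $\delta$. Such a mechanism is usually regarded as artificial. Pure mechanisms and Gaussian noise contain no such coin, and the $\delta$ that arises from composing them is commonly thought to be benign. We study whether composition can build the coin.

### 1.1 Our Contributions

We show that it can, even when the privacy budget is respected for every value of the public randomness. We also show that the Sample Mechanism [10], one of the two kinds of AHDP mechanism studied in [3], prevents it.

The table gives worst-case success probabilities against $k$ uniform membership bits. Here $\mu\le1$ and $J$ are fixed, $k\to\infty$, and $\tilde\Theta$ hides a factor of at most $\log^2k$. The constants in the third row depend on $\mu$.

| Mechanism | At least 99% correct | Power (all correct) |
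|---|---|---|
| One pure mechanism (known [20]) | $e^{-\Theta(k)}$ | $e^{-\Theta(k)}$ |
| Pure or Gaussian composition | $e^{-\Theta(1/\mu^2)}$ | $e^{-\Theta(\log^2k/\mu^2)}$ |
| $J$ Gaussian steps | $e^{-\Theta(k^{2^{-J}})}$ | $e^{-\tilde\Theta(k^{2^{-J}})}$ |
| Pure steps on fresh subsamples ($\lambda=2$ in Theorem 4) | $e^{-\Theta(k)}$ | $e^{-\Theta(k)}$ |

In summary, we prove the following.

1. **A simulation theorem (Theorem 1).** Composition can reproduce any $K$ times less private pure mechanism with finitely many outputs, with probability $e^{-O(K^2)}$. This bound does not depend on the dataset or on the number of outputs. The adversary can also be told when the simulation has succeeded.
2. **The worst case of composition (Theorem 2).** We find both exponents in the second row up to absolute constants.
3. **A hierarchy in the number of Gaussian steps (Theorem 3).** Each additional adaptive step replaces the exponent by its square root.
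4. **A product bound for the Sample Mechanism (Theorem 4).** It holds for any number of adaptive steps and arbitrary pure second stages. Different users must be independent, but a user's data and demand may be arbitrarily correlated.

These results concern what a composition theorem can promise. They are not attacks on deployed systems, and they do not contradict any single-user guarantee.

**Organization.** Section 2 defines the setting. Section 3 gives the simulation theorem, and Section 4 characterizes power under composition. Section 5 treats the Sample Mechanism, and Section 6 concludes. The longer proofs are in the appendices.

### 1.2 Related Work

Optimal composition theorems [11, 5] describe one pair of neighboring datasets at a time. They do not determine how the failures of different users are correlated.

Attacks on many users are studied in one-run auditing [20, 15, 23] and by Swanberg et al. [21]. For pure DP, these works give binomial tails. For approximate DP and $f$-DP, their bounds retain a term that does not vanish with the number of targets. Theorem 2 shows that such a term is needed even for compositions of pure mechanisms or of Gaussian mechanisms. To our knowledge this was not known. Our proof of Theorem 2(A) adapts the recursion of Mahloujifar, Melis and Chaudhuri [15].

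The closest earlier attack is due to Rogers, Roth, Smith and Thakkar [19]; see also De [4]. They show that a short *non-private* hash, followed by an $(\epsilon,\delta)$-DP decoder, reveals the dataset. Guessing the hash gives a success probability that vanishes with the dataset size. Our attack uses only pure or Gaussian steps, and its success probability does not vanish. On the positive side, Lampert et al. [12] bound the max-information of DP-SGD with non-overlapping batches. Their queries are sums over users, which ours are not.

Our simulation starts from the exponential race, also known as the Gumbel-max trick [14]. Leeman and Manurangsi [13] perform private selection, nearly optimally, using only Gaussian queries. Our way of widening the winner's margin by discarding random competitors is in the spirit of their work. The proof of Theorem 3 uses Wasserstein continuity of entropy as in Polyanskiy and Wu [18]. For a single target, Theorem 4(A) reduces to the Rényi bound of [16, 1].

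## 2 Background and Problem Definition

### 2.1 Notation

Logarithms are natural unless a base is shown. We write $\sigma(z)=1/(1+e^{-z})$, and $C$ denotes an absolute constant that may change from line to line.

A record $w=(x,\epsilon)$ consists of data and a privacy demand, and lies in a finite set $\mathcal W$. A dataset $D$ is a finite multiset of records with counts $h_D$. We write $D+w$ for $D$ with one more copy of $w$.

### 2.2 Background on AHDP and Composition

For a privacy map $\alpha:\mathcal W\to[0,\infty)$, let
$$d_\alpha(D,D')=\sum_w\alpha(w)\,|h_D(w)-h_{D'}(w)|.$$
A mechanism $M$ is **$\alpha$-AHDP** [3] if $\Pr\{M(D)\in S\}\le e^{d_\alpha(D,D')}\Pr\{M(D')\in S\}$ for all $D,D',S$. A constant map gives ordinary add-remove DP.

**Definition 1 (Composition).** A composition runs finitely many steps on one dataset. Each step may be chosen using the earlier outputs and public coins that are independent of the data. The adversary sees all coins and outputs.

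- The composition is **pure** if step $j$ is $\alpha_j$-AHDP, with a countable output set.
- It is **Gaussian** if step $j$ releases $g_j(D)+\mathcal N(0,I)$, where $\|g_j(D)-g_j(D')\|_2\le d_{\alpha_j}(D,D')$.

It has **square budget $\alpha$** if $\sum_j\alpha_j(w)^2\le\alpha(w)^2$ for every $w$ and every value of the coins and outputs. A **round** is one Gaussian step, or a batch of pure steps that do not depend on each other's outputs.

We use two standard facts [2, 8]. For $\lambda\ge1$, a random variable $\rho\in[e^{-\beta},e^\beta]$ with mean one satisfies
$$\mathbb E\rho^\lambda\le e^{\lambda(\lambda-1)\beta^2/2}.\tag{1}$$
Also, a pure or Gaussian composition $\mathcal A$ with square budget $\alpha$ satisfies the Rényi bounds
$$D_\lambda\big(\mathcal A(D+w)\,\|\,\mathcal A(D)\big),\ \ D_\lambda\big(\mathcal A(D)\,\|\,\mathcal A(D+w)\big)\ \le\ \lambda\,\alpha(w)^2/2.\tag{2}$$

### 2.3 Threat Model and Power

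The adversary knows a dataset $D_o$ and $k$ target records $w_1,\dots,w_k$ with distinct data values. The threat model is
$$\mathcal H=\Big\{D_o+\sum_iX_iw_i:\ X\in\{0,1\}^k\Big\}.$$

**Definition 2.** The **power** [3] of $\mathcal A$ is
$$\mathcal P(\mathcal A)=\sup_\psi\min_{D\in\mathcal H}\Pr\{\psi(\mathcal A(D))=D\},$$
where $\psi$ ranges over randomized tests. The **mass disclosure probability** $\mathcal D(\mathcal A)$ is the largest probability, for uniform $X$, that a guess of $X$ has at most $k/100$ errors.

Clearly $\mathcal P\le\mathcal D$.

**Example 1 (A shared failure).** With probability $p$, publish randomized response with parameter $6$ on every $X_i$. Otherwise publish $\bot$. This mechanism is $(0,p)$-DP, yet $\mathcal D\ge3p/4$ for every $k$.

## 3 Simulation by Composition

Composition can reproduce Example 1, and the same holds with any pure mechanism in place of randomized response.

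**Theorem 1.** Let $K\ge1$, and let $M$ be a $K\alpha$-AHDP mechanism with a finite output set $\mathcal Y$, $|\mathcal Y|\ge2$. Put $\ell=\log(2|\mathcal Y|)$ and fix $\eta>0$. In both parts below, the composition has square budget $\alpha$. It can be taken to be Gaussian, or to be pure with one-bit steps that are each $\eta\alpha$-AHDP.

**(A)** For every $J\ge1$ there is a $J$-round composition whose post-processed output $\hat y$ satisfies
$$\Pr\{\hat y=y\}\ \ge\ \exp\big(-CK^2\ell^{\,2^{-J}}\big)\Pr\{M(D)=y\}\qquad\text{for all }D,y.$$

**(B)** For every $\gamma>0$ there are a number $p\ge e^{-CK^2}$ and a composition with the following property. For every $D$, its post-processed output is within total variation $\gamma$ of the mechanism that returns $M(D)$ with probability $p$ and $\bot$ otherwise.

The proof is in Appendix A and gives $C=11000$. We outline the idea here.

The coins create a large set of labels. Each label has a score that is Lipschitz in the dataset, and the label with the highest score encodes a sample of $M(D)$. With probability about $e^{-\Delta}$, this winner leads by a margin $\Delta$.

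A margin $\Delta$ lets one round read about $\Delta^2/K^2$ bits of the winning label. These bits eliminate all but an $e^{-\Omega(\Delta^2/K^2)}$ fraction of the competitors, so the margin grows to order $\Delta^2/K^2$.

Once $\Delta$ exceeds a constant multiple of $K^2$, the margin grows doubly exponentially, even though the budget halves in every round. Luck is needed only at the start.

## 4 Characterizing the Privacy Guarantee

Throughout this section, $k\ge1024$ and $\alpha(w_i)=\mu\in(0,1]$ for every target. All compositions have square budget $\alpha$.

### 4.1 Power under Composition

**Theorem 2.**

**(A)** Every pure or Gaussian composition satisfies
$$\mathcal D\le2\max\big\{2^{-k/50},\,e^{-1/\mu^2}\big\},\qquad \mathcal P\le2\max\big\{2^{-\sqrt k},\,e^{-\log^2k/(45\mu^2)}\big\}.$$

**(B)** Conversely, there are compositions with $\lceil\log_2\log k\rceil$ rounds for which $\mathcal D\ge e^{-C/\mu^2}$, and others for which $\mathcal P\ge e^{-C\log^2k/\mu^2}$. They can be taken to be Gaussian, or pure with arbitrarily private one-bit steps.

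Part (A) uses only (2) and is proved in Appendix B. So, up to constants in the exponent, knowing that a mechanism is such a composition gives no more protection than knowing its Rényi bounds.

### 4.2 The Role of Adaptivity

**Theorem 3.** Let $J\ge1$.

**(A)** Every Gaussian composition with $J$ steps satisfies
$$\mathcal P\le\mathcal D\le\exp\Big(-\tfrac1{10}\big\lfloor k^{2^{-J}}/1024\big\rfloor\Big).$$

**(B)** Conversely, there are Gaussian compositions with $J$ steps for which $\mathcal D\ge\exp(-Ck^{2^{-J}}/\mu^2)$, and others for which $\mathcal P\ge\exp(-Ck^{2^{-J}}\log^2k/\mu^2)$.

Part (A) is proved in Appendix C.

*Proof of Theorems 2(B) and 3(B).* Let $M$ apply randomized response with parameter $K\mu$ to each indicator $\mathbf 1\{h_D(w_i)>h_{D_o}(w_i)\}$. This mechanism is $K\alpha$-AHDP, and $\ell=(k+1)\log2\le k$.

For $K=6/\mu$, each bit is wrong with probability less than $1/400$. By Markov's inequality, $M$ makes at most $k/100$ errors with probability at least $3/4$. For $K=\log(2k)/\mu$, a union bound shows that $M$ makes no error with probability at least $1/2$.

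Both statements hold for every $D\in\mathcal H$, so Theorem 1(A) gives Theorem 3(B). Taking $J=\lceil\log_2\log k\rceil$ makes $k^{2^{-J}}\le e$, which gives Theorem 2(B). ∎

### 4.3 Interpreting the Guarantee

For fixed $\mu$, one Gaussian step causes mass disclosure with worst-case probability $e^{-\Theta(\sqrt k)}$. Two steps with the same total budget reach $e^{-\Theta(k^{1/4})}$. A probability bounded away from zero requires $\log_2\log k-O(1)$ steps, and $\lceil\log_2\log k\rceil$ steps suffice.

For $\delta\le1/e$ and $\mu=\epsilon/\sqrt{8\log(1/\delta)}\le1$, the usual conversion of (2) certifies $(\epsilon,\delta)$-DP for each target. Theorem 2(B) then gives $\mathcal D\ge\delta^{C/\epsilon^2}$, however many targets there are.

**Remark 1.** Theorems 2(A) and 3(A) also show that neither the factor $K^2$ nor the power $2^{-J}$ in Theorem 1(A) can be improved for Gaussian compositions.

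## 5 Composing the Sample Mechanism

The Sample Mechanism [10] has a privacy map $\beta$ and a threshold $t>0$. For $\beta\le t$, it keeps each record $w$ independently with probability
$$q(w)=\frac{e^{\beta(w)}-1}{e^t-1}.$$
It then runs an arbitrary add-remove $t$-DP mechanism on the kept records. The result is $\beta$-AHDP [3].

**Definition 3.** For $\lambda>1$, a pure composition is **$\lambda$-sampled** if every step $j$ is a Sample Mechanism with map $\alpha_j$ and threshold $t_j\ge\lambda\max_w\alpha_j(w)$. Each step must use a fresh secret sample.

For small thresholds, this allows sampling rates up to about $1/\lambda$. The maps, thresholds and second stages may all be chosen adaptively.

**Theorem 4.** Let $\mathcal A$ be a $\lambda$-sampled composition with square budget $\alpha$, and let $Y$ be its transcript.

**(A)** Let the dataset be $D_o+\sum_{i\le k}W_i$. Here the $W_i$ are independent, and each is a random record or is absent. We write $\varnothing$ for an absent record and set $\alpha(\varnothing)=0$. For any success criteria $u_i(w,y)\in[0,1]$,
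$$\mathbb E\prod_{i}u_i(W_i,Y)\le\prod_i\gamma_i^{\,1-1/\lambda},\qquad \gamma_i=\sup_y\mathbb E\big[e^{\lambda\alpha(W_i)^2/2}\,u_i(W_i,y)\big].$$

**(B)** In the threat model $\mathcal H$ with uniform $X$, for every adversary and every $S\subseteq[k]$,
$$\Pr\{\text{all bits in }S\text{ are guessed correctly}\}\le\prod_{i\in S}c_i,\qquad c_i=1-\tfrac12\min\big\{e^{-\lambda\alpha(w_i)^2/2},\,1-\tfrac1\lambda\big\}.$$
In particular, $\mathcal P(\mathcal A)\le\prod_ic_i$. If every $c_i\le c$, then for $s\ge0$ the adversary gets at least $(c+s)k$ bits right with probability at most $e^{-2s^2k}$.

The proof is in Appendix D. Neither bound depends on the number of steps or on knowledge of $\mathcal W$.

**Example 2.** Suppose every target has $\alpha(w_i)=\mu\le1$.

- For $\lambda=2$, Theorem 4(B) gives $\mathcal D\le e^{-k/17}$. Steps with the same privacy levels but no sampling can give $\mathcal D\ge e^{-C/\mu^2}$.
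- For $\lambda=1+1/\mu$, it gives $c_i\le(1+\mu)/2$.
- For every fixed $\lambda>1$, the power is exponentially small in $k$. Discarding a fresh 1% of the records before each small step is enough for this.

## 6 Conclusion and Future Work

Advanced composition protects each user, but it allows one failure event to be shared by nearly all of them. The worst-case probability of this event does not decay with the population. With Gaussian steps it decays at a rate set by the number of rounds, and with fresh subsampling of pure steps it decays exponentially. A relaxation of AHDP that aims to keep the product bounds of [3] must therefore require more than a square budget.

Several questions remain. We have not found the sharp constant in Theorem 1, and our simulation is not efficient. Theorem 3(A) covers Gaussian steps, and we do not prove its analogue for batches of pure steps.

## Appendix A: Proof of the Simulation Theorem

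Write $P_D(y)=\Pr\{M(D)=y\}$. An output that has probability zero for one dataset has probability zero for all of them, and we discard it.

### Parameters

Fix $J\ge1$ and an integer $z\ge2$. Put $a=\lceil2560K^2\rceil$ and
$$\Delta_j=2^ja\,z^{2^{j-1}},\qquad n_j=2\Delta_{j+1},\qquad B_j=\frac{2^{-j}}{8K^2}.$$
Let $L_j=n_1+\dots+n_j$, with $L_0=0$, and let $L=L_J$. These choices give
$$B_j\Delta_j^2/40\ge2n_j,\qquad\sum_j4K^2B_j\le\tfrac12.\tag{3}$$

### Scores

The coins include independent $\mathrm{Exp}(1)$ variables $E_{y,u}$, for $y\in\mathcal Y$ and labels $u\in\{0,1\}^L$. Define
$$R_u=\min_y\frac{E_{y,u}}{P_D(y)},\qquad s_u=-\log R_u.$$
Let $y_u$ be the minimizer. Let $\hat y_u=\arg\min_yE_{y,u}$, which depends only on the coins. We use three facts.

**(i)** For every value of the coins, $|s_u(D)-s_u(D')|\le Kd_\alpha(D,D')$. This holds because each $\log P_D(y)$ obeys the same bound.

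**(ii)** For every $D$, the $R_u$ are $\mathrm{Exp}(1)$, the $y_u$ have law $P_D$, and all of them are independent. This is the standard property of competing exponential clocks.

**(iii)** Given all the $R$'s and $y$'s, we have $\Pr\{\hat y_u\ne y_u\}\le|\mathcal Y|R_u$. Indeed, $E_{y_u,u}\le R_u$. By memorylessness, each other $E_{y,u}$ equals $R_uP_D(y)$ plus a fresh $\mathrm{Exp}(1)$ variable.

### One round

Round $j$ starts with a prefix $\pi$ of length $L_{j-1}$ and appends $n_j$ bits to it. For $b\in\{0,1\}^{n_j}$, put
$$S_b=\max\{s_u:u\text{ begins with }\pi b\},\qquad Q_b=\Big(S_b-\max_{b'\ne b}S_{b'}\Big)_+.$$
At most one coordinate of the vector $Q$ is nonzero.

Suppose every score changes by at most $d$, and $Q$ becomes $Q'$. We claim that $\|Q-Q'\|_1\le2d$. This is clear unless $Q_b>0$ and $Q'_{b'}>0$ for some $b\ne b'$. In that case,
$$Q_b+Q'_{b'}\le(S_b-S_{b'})+(S'_{b'}-S'_b)\le2d.$$
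By (i), it follows that
$$\|Q(D)-Q(D')\|_2\le\|Q(D)-Q(D')\|_1\le2Kd_\alpha(D,D').$$

*Gaussian version.* Release $\sqrt{B_j}\,Q+\mathcal N(0,I)$, and append the index of the largest coordinate. If $Q_{b^*}\ge\Delta_j$, this fails to select $b^*$ with probability at most $2^{n_j}e^{-B_j\Delta_j^2/4}$.

*Pure version.* Choose an integer $N$ so large that $\kappa=\sqrt{B_j/N}\le\min\{1/\Delta_j,\ \eta/(2K)\}$. For each $i\le N$, take a public vector $c^i$ of independent uniform signs indexed by $b$. Release $Z_i\in\{\pm1\}$ with
$$\Pr\{Z_i=\pm1\}=\sigma(\pm\kappa\langle c^i,Q\rangle).$$
Since $\log\sigma$ is 1-Lipschitz, each bit is $2K\kappa\alpha$-AHDP. Append the $b$ that maximizes $\sum_iZ_ic^i_b$.

Suppose $Q_{b^*}\ge\Delta_j$ and $b\ne b^*$. The variables $Z_i(c^i_{b^*}-c^i_b)$ are independent and lie in $[-2,2]$. Their mean is at least $\tanh(\kappa\Delta_j/2)\ge0.46\,\kappa\Delta_j$. Hoeffding's inequality and a union bound over $b$ show that the round fails with probability at most $2^{n_j}e^{-B_j\Delta_j^2/40}$.

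In both versions, the round spends $4K^2B_j\alpha(w)^2$ of each record's squared budget, whatever the prefix and the coins. By (3), all rounds together spend at most half of the budget. Also by (3), a round with $Q_{b^*}\ge\Delta_j$ fails with probability at most $e^{-n_j}$.

Let $\hat u$ be the label obtained after $J$ rounds. It depends only on $(R_u)_u$ and on randomness independent of the $E_{y,u}$.

### Finding the winner

Let $u^*$ minimize $R_u$, and put $R^*=R_{u^*}$. Then $R^*$ is exponential with rate $2^L$. Given $u^*$ and $R^*$, the excesses $R_u-R^*$ for $u\ne u^*$ are independent $\mathrm{Exp}(1)$ variables. The event
$$R^*\le e^{-\Delta_1-3}\,2^{-L}\tag{4}$$
has probability at least $\frac12e^{-\Delta_1-3}$. Condition on it.

Call round $j$ *crowded* if some $u\ne u^*$ shares its first $L_{j-1}$ bits with $u^*$ and has $R_u<e^{\Delta_j}R^*$. By a union bound, this has probability at most
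$$2^{L-L_{j-1}}e^{\Delta_j}R^*\le2^{-L_{j-1}}e^{\Delta_j-\Delta_1-3}.$$
For $j=1$ the bound is $e^{-3}$. For $j\ge2$ it is at most $(e/4)^{\Delta_j}$, because $L_{j-1}\ge2\Delta_j$.

If round $j$ is not crowded and starts from the correct prefix, then the correct block $b^*$ has $Q_{b^*}\ge\Delta_j$. The crowding probabilities and the failure probabilities $e^{-n_j}$ sum to less than $0.1$. Hence the event $\Gamma$ that (4) holds and $\hat u=u^*$ satisfies
$$\Pr(\Gamma)\ge0.45\,e^{-\Delta_1-3}\ge e^{-2az-4}.\tag{5}$$

### Part (A)

Take $z=\lceil\ell^{2^{-J}}\rceil$, so that $2\le z\le2\ell^{2^{-J}}$. Then $L\ge2\ell$, and so $2^L\ge2|\mathcal Y|$. Output $\hat y=\hat y_{\hat u}$.

Condition on the scores and on the randomness of the rounds. By (ii), $y_{\hat u}$ has law $P_D$. On $\Gamma$, fact (iii) gives $\hat y=y_{\hat u}$ with probability at least $1/2$, whatever the value of $y_{\hat u}$. Therefore
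$$\Pr\{\hat y=y\}\ge\tfrac12\Pr(\Gamma)P_D(y).$$
The claim follows from (5).

### Part (B)

Take $z=2$. Put $\tau=(L\log2)/2$ and $\kappa_0=\min\{\eta,\frac12\}/K$. Add one more step, which produces a flag.

- In the pure version, raise the flag with probability $\sigma(\kappa_0(s_{\hat u}-\tau))$.
- In the Gaussian version, release $\kappa_0s_{\hat u}+\mathcal N(0,1)$, and raise the flag if this is at least $\kappa_0\tau$.

By (i), this step is $K\kappa_0\alpha$-Lipschitz in the required sense, so it spends at most a quarter of the squared budget. Output $\hat y_{\hat u}$ if the flag is raised, and $\bot$ otherwise.

By (ii), the probability $p$ of the flag does not depend on $D$, and $y_{\hat u}\sim P_D$ is independent of the flag. On $\Gamma$ we have $s_{\hat u}\ge\tau$. Hence $p\ge\Pr(\Gamma)/2\ge e^{-CK^2}$ for every $J$.

With $y_{\hat u}$ in place of $\hat y_{\hat u}$, the output would have exactly the required law. By (iii), the two outputs differ with probability at most
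$$\Pr\{\text{flag raised and }s_{\hat u}\le\tau/2\}+|\mathcal Y|e^{-\tau/2}.$$
Both terms tend to zero as $J\to\infty$, uniformly in $D$. ∎

## Appendix B: Proof of Theorem 2(A)

Fix an adversary. For uniform $X$, let $F_j$ be the probability that it makes at most $j$ errors.

**Lemma 1.** Let $0\le j_0<j_1$ be integers with $r:=k/(4j_1)\ge8$. Then
$$F_{j_0}\le\max\big\{2^{-(j_1-j_0)},\ 2e^{-\log^2r/(4\mu^2)}\big\}.$$

*Proof.* Suppose $F_{j_0}>2^{-(j_1-j_0)}$. Since $F_{j_1}\le1$, some $j\in[j_0,j_1)$ has $F_{j+1}\le2F_j$.

Draw $X$ and an index $I\in[k]$ uniformly and independently. In experiment 1, run the mechanism on $X$. In experiment 2, run it on $X$ with bit $I$ flipped. Let $G$ be the event that the guess agrees with $X$ at $I$ and differs from $X$ in at most $j$ places.

In experiment 1,
$$P_1(G)\ge(1-j/k)F_j\ge F_j/2.$$
In experiment 2, the actual input is uniform and independent of $I$. The event $G$ requires at most $j+1$ errors about this input, one of which is at $I$. Hence
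$$P_2(G)\le(j+1)F_{j+1}/k\le F_j/(2r).$$
By (2) and data processing,
$$\tfrac12F_j\,r^{\lambda-1}\le P_1(G)^\lambda P_2(G)^{1-\lambda}\le e^{\lambda(\lambda-1)\mu^2/2}.$$
Take $\lambda=(\log r)/\mu^2\ge2$. Then
$$F_{j_0}\le F_j\le2e^{-(\lambda-1)(\log r)/2}\le2e^{-\log^2r/(4\mu^2)}.\qquad∎$$

For $\mathcal D$, take $j_0=\lfloor k/100\rfloor$ and $j_1=\lfloor k/32\rfloor$. Then $r\ge8$ and $j_1-j_0\ge k/50-1$.

For $\mathcal P\le\sup F_0$, take $j_0=0$ and $j_1=\lfloor\sqrt k\rfloor$. Since $k\ge1024$, we have $r\ge\sqrt k/4\ge8$ and $\log r\ge0.3\log k$. These two choices give the stated bounds. ∎

## Appendix C: Proof of Theorem 3(A)

We condition on the adversary's success and follow how much entropy is missing from random blocks of bits.

For a random $X\in\{0,1\}^n$ and a uniformly random set $S$ of size $s$, define
$$\operatorname{def}_X(s)=\log2-\tfrac1s\,\mathbb E_SH(X_S\mid X_{S^c}).$$
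For a uniformly random set $T$ of size $r$ and a uniform index $i\notin T$, also define
$$f(r)=\log2-\mathbb E_{T,i}H(X_i\mid X_{(T\cup\{i\})^c}).$$
The function $f$ is non-increasing, because conditioning reduces entropy. The chain rule gives $\operatorname{def}_X(s)=\frac1s\sum_{r<s}f(r)$. So $\operatorname{def}_X$ is non-increasing, and $f(m)\le\operatorname{def}_X(m)$. The same statements hold with extra conditioning.

We use two published results.

- **Talagrand's inequality [22].** If a law on $\mathbb R^d$ has Kullback–Leibler divergence $b$ from $\mathcal N(0,I)$, the two laws have a coupling with mean squared distance at most $2b$.
- **The I-MMSE identity [9].** Let $U$ be square integrable and $Z\sim\mathcal N(0,I)$ be independent of it. Then $I(U;U+Z)=\frac12\int_0^1\operatorname{mmse}(s)\,ds$. Here $\operatorname{mmse}(s)$ is the least mean squared error for estimating $U$ from $\sqrt sU+Z$, and it is non-increasing in $s$.

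**Lemma 2 (One step).** Let $X\in\{0,1\}^n$ have any law, and let $1\le m<n$. Suppose flipping bit $i$ changes $g:\{0,1\}^n\to\mathbb R^d$ by at most $\mu_i\le1$ in Euclidean norm. Let $Y$ satisfy
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y\mid X)\,\|\,\mathcal N(g(X),I)\big)\le b.$$
Then, with $v=2m^2+4b$,
$$n\log2-H(X\mid Y)\le n\operatorname{def}_X(m)+\tfrac18\sum_i\mu_i^2+m\log\frac{en}m+b+\sqrt{1.4\,nv}+\frac v2.$$

*Proof.* Obtain $X'$ from $X$ by replacing the bits in a uniformly random set $T$ of size $m$ with fresh uniform bits. Let $Y'=g(X')+Z'$, where $Z'\sim\mathcal N(0,I)$ is independent of $(X,X')$.

*Step 1: the smoothed input keeps its entropy.* Conditioning on $T$ gives
$$\sum_i\big(\log2-H(X'_i\mid X'_{-i})\big)\le(n-m)f(m)\le n\operatorname{def}_X(m).$$
Given $X'_{-i}$, the two possible means of $Y'$ are within $\mu_i/2$ of their midpoint. Hence $I(X'_i;Y'\mid X'_{-i})\le\mu_i^2/8$. Since $H(X'\mid Y')\ge\sum_iH(X'_i\mid X'_{-i},Y')$, we get
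$$n\log2-H(X'\mid Y')\le n\operatorname{def}_X(m)+\tfrac18\sum_i\mu_i^2.\tag{6}$$
Moreover, $X'$ lies within Hamming distance $m$ of $X$, so
$$H(X')\le H(X)+m\log(en/m).\tag{7}$$

*Step 2: smoothing changes the information little.* Put $Z=Y-g(X)$. For each value of $X$, use Talagrand's inequality to couple $Z$ with $Z'$, so that $\mathbb E\|Z-Z'\|^2\le2b$. Draw $X'$ independently of $(Z,Z')$ given $X$. Then $Z'$ is still independent of $(X,X')$. The vector
$$V=Y-Y'=g(X)-g(X')+Z-Z'$$
satisfies $\mathbb E\|V\|^2\le v$.

Let $\varphi$ be the standard Gaussian density, and let $\phi$ be the density of $Y'$. Using $\phi$ as a reference density for $Y$,
$$I(X;Y)\le b+\mathbb E\big[\log\varphi(Z)-\log\phi(Y)\big].$$

Let $\hat g(y)=\mathbb E[g(X')\mid Y'=y]$. The function $-\log\phi$ has gradient $y-\hat g(y)$ and Hessian $I-\operatorname{Cov}(g(X')\mid Y'=y)\preceq I$. The function $\log\varphi$ is concave. Therefore
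$$-\log\phi(Y)\le-\log\phi(Y')+\langle Z'+g(X')-\hat g(Y'),V\rangle+\tfrac12\|V\|^2,$$
$$\log\varphi(Z)\le\log\varphi(Z')-\langle Z',Z-Z'\rangle.$$

Add these inequalities and take expectations. The logarithmic terms on the right give $I(X';Y')$. The inner products with $Z'$ leave $\langle Z',g(X)-g(X')\rangle$, which has mean zero. By the I-MMSE identity,
$$\mathbb E\|g(X')-\hat g(Y')\|^2\le2I(X';Y')\le2n\log2\le1.4\,n.$$
The Cauchy–Schwarz inequality now gives
$$I(X;Y)\le I(X';Y')+b+\sqrt{1.4\,nv}+v/2.\tag{8}$$
Combining (6), (7) and (8) with $H(X\mid Y)=H(X)-I(X;Y)$ proves the lemma. ∎

*Proof of Theorem 3(A).* Put $m_0=\lfloor k^{2^{-J}}/1024\rfloor$. We may assume $m_0\ge1$. Fix the public coins and the adversary's randomness. Suppose the adversary succeeds with probability $e^{-b}$, where $b\le m_0/10$. We derive a contradiction.

Let $\mathbb Q$ be the joint law of $(X,Y_1,\dots,Y_J)$ conditioned on success. Its divergence from the unconditioned law is $b$. By the chain rule, the divergence of $X$ from uniform is at most $b$. So is the average divergence of each $Y_j$ from its Gaussian law given $(X,Y_{<j})$.

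Let $\operatorname{def}_j(s)$ be the quantity defined above under $\mathbb Q$, conditioned also on $Y_1,\dots,Y_j$. Then
$$\operatorname{def}_0(m_0)\le b/m_0\le0.1.$$

Set $\theta_j=4^{-(j+3)}$ and $m_j=m_{j-1}^2/\theta_j$. By induction, $m_j=4^{-(j+5)}(1024\,m_0)^{2^j}$, so $m_J\le k$.

Fix $j$ and a set $S$ of size $n=m_j$. Apply Lemma 2, with $m=m_{j-1}$, to $X_S$ and $Y_j$ conditionally on $(X_{S^c},Y_{<j})$. Then average over the conditioning and over $S$.

The bound of Lemma 2 is concave in the divergence, so we may use $b$ for it after averaging. A random subset of a random set is uniform, so the first term averages to $n\operatorname{def}_{j-1}(m)$. We also have $b\le0.1\,m^2$, $v\le2.4\,m^2$ and $m/n\le\theta_j$. Dividing by $n$ gives
$$\operatorname{def}_j(m_j)\le\operatorname{def}_{j-1}(m_{j-1})+\frac1{8k}\sum_i\mathbb E_{\mathbb Q}\,\alpha_j(w_i)^2+\theta_j\log\frac e{\theta_j}+1.3\,\theta_j+\sqrt{3.36\,\theta_j}.$$

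Summed over $j$, the budget terms contribute at most $1/8$. The terms in $\theta_j$ contribute less than $0.04+0.01+0.23=0.28$. Hence
$$\operatorname{def}_J(k)\le\operatorname{def}_J(m_J)<0.51.$$

Under $\mathbb Q$, however, $X$ lies within Hamming distance $k/100$ of a function of the transcript. Its conditional entropy is therefore at most $0.057k$, and $\operatorname{def}_J(k)>0.63$. This is a contradiction.

So the success probability is at most $e^{-m_0/10}$ for every fixed value of the randomness. Averaging completes the proof. ∎

## Appendix D: Proof of the Product Bound

Fix the public coins and put $\theta=1-1/\lambda$. For the analysis only, we give each record $w$ a *virtual copy* $w^*$. At each step, a virtual copy enters the sample as an ordinary copy of $w$, but with a different probability $q^*(w)$, which is defined below.

The transcript then has a probability mass function $p(y\mid D)$ for every multiset $D$ of real and virtual records.

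**Lemma 3.** The rates $q^*$ can be chosen so that, for every such $D$, every real record $w$ and every transcript $y$,
$$p(y\mid D+w)\le\big(e^{\lambda\alpha(w)^2/2}\,p(y\mid D)\big)^{\theta}\,p(y\mid D+w^*)^{1/\lambda}.\tag{9}$$

*Proof.* Fix a step and its history. Write $t$ for its threshold, $\beta=\alpha_j(w)$ and $q=q(w)$. Let $\rho(\xi)=1-q+q\xi$. Then $\rho(e^t)=e^\beta$. By the Cauchy–Schwarz inequality, $\rho(e^t)\rho(e^{-t})\ge1$, so $\rho(e^{-t})\ge e^{-\beta}$.

Let $A+B\xi$ be the chord of the convex function $\rho(\xi)^\lambda$ over $[e^{-t},e^t]$. Clearly $B\ge0$. We also have $A\ge0$, because
$$\rho(e^t)^\lambda/\rho(e^{-t})^\lambda\le e^{2\lambda\beta}\le e^{2t}.$$
This is where the condition on the threshold is used. Define $q^*=B/(A+B)\in[0,1]$, which does not depend on $D$.

Let $\xi$ be the random variable with values $e^{\pm t}$ and mean one. By (1),
$$A+B=\mathbb E\rho(\xi)^\lambda\le e^{\lambda(\lambda-1)\beta^2/2}.$$

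Now fix an output of the step. Let $p_0$ and $p_1$ be its probabilities when the extra record is left out and kept, respectively, averaged over the sampling of $D$. The second stage is $t$-DP, so $p_1/p_0\in[e^{-t},e^t]$ unless both vanish. A convex function lies below its chord, so
$$\big((1-q)p_0+qp_1\big)^\lambda\le(A+B)\,p_0^{\lambda-1}\big((1-q^*)p_0+q^*p_1\big).$$
Take $\lambda$-th roots and multiply over the steps of the transcript. The square budget gives (9). ∎

### Part (A)

Set $\varnothing^*=\varnothing$, so that (9) also holds for an absent record. Let $\widehat W_i$ equal $W_i^*$ with probability $1/\lambda$, and $\varnothing$ otherwise.

Fix $D$ and $y$. We apply (9), then Hölder's inequality with $u_i\le1$, then the weighted AM–GM inequality:
$$\mathbb E\big[u_i(W_i,y)\,p(y\mid D+W_i)\big]\le\big(\gamma_i\,p(y\mid D)\big)^\theta\big(\mathbb E\,p(y\mid D+W_i^*)\big)^{1/\lambda}\le\gamma_i^\theta\,\mathbb E\,p(y\mid D+\widehat W_i).$$

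Since $D$ may contain virtual records and the users are independent, we can apply this for $i=1,\dots,k$ in turn. This gives
$$\mathbb E\Big[\prod_iu_i(W_i,y)\ p\Big(y\,\Big|\,D_o+\sum_iW_i\Big)\Big]\le\prod_i\gamma_i^\theta\cdot\mathbb E\,p\Big(y\,\Big|\,D_o+\sum_i\widehat W_i\Big).$$
Summing over $y$ proves (A).

### Part (B)

Fix the adversary's randomness, and absorb the targets outside $S$ into $D_o$ by conditioning. For $i\in S$, put
$$r=\max\{\lambda\alpha(w_i)^2/2,\ \log(1/\theta)\},\qquad\zeta=e^{-r}/\theta\le1.$$
By (9) and AM–GM,
$$p(y\mid D+w_i)\le\theta e^r\,p(y\mid D)+\tfrac1\lambda\,p(y\mid D+w_i^*).$$
Multiply this by $\zeta$ and add $(1-\zeta)\,p(y\mid D+w_i)$ to both sides. We obtain
$$\max\{p(y\mid D),\,p(y\mid D+w_i)\}\le p(y\mid D)+(1-\zeta)\,p(y\mid D+w_i)+\tfrac\zeta\lambda\,p(y\mid D+w_i^*).$$
The coefficients on the right are nonnegative and sum to $2-e^{-r}=2c_i$.

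If the adversary guesses the bits $b_i(y)$, then all guesses in $S$ are correct with probability
$$2^{-|S|}\sum_yp\Big(y\,\Big|\,D_o+\sum_{i\in S}b_i(y)w_i\Big).$$
Apply the preceding inequality for each $i\in S$ in turn, and then sum over $y$. This gives the bound $\prod_{i\in S}c_i$.

Finally, let $N$ be the number of correct guesses. As in [17], expanding the product over subsets gives $\mathbb E(1+z)^N\le(1+cz)^k$ for all $z\ge0$. This is the moment generating function of a binomial variable, so the Chernoff–Hoeffding argument gives the stated tail bound. ∎
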